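# Two Sparse Matrices with a Constant Stability Margin Can Force Every Common Lyapunov Matrix to Be Almost Dense

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse solvers for linear matrix inequalities (LMIs) are applied to robust control by restricting a dense Lyapunov matrix to a sparse pattern. For one sparse system matrix with a fixed stability margin, a pattern with $O(n)$ entries always suffices. We prove that two matrices can behave almost as badly as possible. For every $\delta>0$ and infinitely many $n$, we construct two $n\times n$ matrices with at most five nonzeros in each row and column. They have a common Lyapunov matrix whose margin depends only on $\delta$, yet every common Lyapunov matrix, and its inverse, has at least $n^{2-\delta}$ nonzeros. The construction also gives 32 sparse static plants for which one dense controller rejects the disturbance exactly, while linear time-invariant controllers with bounded gain and $n^{2-\delta}$ nonzero entries achieve asymptotically no worst-case attenuation. Finally, for networks of treewidth less than $\omega$ and margin $\epsilon$, we show that the worst-case coupling distance needed by a common Lyapunov matrix is $\Theta(\epsilon^{-1}\log\omega)$, for all large $\omega$ and small $\epsilon$.**

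## I. Introduction

We study the common Lyapunov problem

$$\text{find } P\succ0 \text{ such that } A_i^TP+PA_i\prec0,\qquad i=1,\dots,k, \tag{1}$$

for real $n\times n$ matrices with a few nonzeros in each row and column. A solution proves stability under arbitrary switching between the modes $A_i$. This is the basic LMI of robust control, and many analysis and synthesis conditions contain it [2].

Zhang and Lavaei [1] gave a Newton-PCG method whose inner iterations take linear time when the aggregate pattern of the LMI has a sparse Cholesky factor. Problem (1) does not meet this hypothesis, however sparse the $A_i$ are, because the unknown $P$ is dense. The usual remedy, which their experiments adopt, is to prescribe a sparse pattern for $P$. How much of robust control such solvers can reach therefore depends on what this restriction loses.

There is a good reason to expect that little is lost, as long as the system is not close to instability. If $k=1$ and the margin is fixed, then some solution couples only states within a bounded distance of each other. This holds on every network. It is natural to hope that sparse data and a fixed margin give a sparse solution for any fixed $k$.

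### A. Contributions

We show that this hope fails for $k=2$, and we determine how much of it survives on networks with sparse Cholesky factors.

**Two modes force almost full density.** For every $\delta>0$ and infinitely many $n$, Theorem 5 gives an explicit pair with at most five nonzeros per row and column, and with a margin that depends on $\delta$ but not on $n$. Every solution of (1) has at least $n^{2-\delta}$ nonzeros. The pattern may be chosen freely after seeing the data, and the solution may be arbitrarily ill-conditioned. The bound also holds for $P^{-1}$, which is the variable used in synthesis. Every representation by disjoint low-rank blocks needs at least $n^{3/2-\delta}$ storage.

**The sharp radius is $\Theta(\epsilon^{-1}\log\omega)$.** Suppose that the network has a Cholesky factor with at most $\omega$ entries per column, and that (1) is feasible with margin $\epsilon$. Theorem 6 gives a solution that couples only states at distance $O(\epsilon^{-1}\log\omega)$, whatever the degree and the number of modes. For all large $\omega$ and small $\epsilon$, this distance is necessary already for two modes.

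**Robust controllers can be forced to be dense.** Theorem 7 gives 32 sparse static plants. Each one alone admits exact disturbance rejection by a diagonal controller, and one dense controller with gain at most 4 works for all of them. Every linear time-invariant controller with bounded gain and at most $n^{2-\delta}$ nonzero entries leaves a fraction $1-o(1)$ of the worst-case disturbance.

The lower bounds are unconditional. They concern the structure of quadratic Lyapunov functions and linear controllers, and are not lower bounds on the time needed to decide stability.

### B. Related work

**Structured Lyapunov matrices.** Sparse patterns for $P$ are used in [1], [3], and sufficient conditions for block-diagonal solutions are given in [4]. For a single Lyapunov or Riccati equation, sparse approximations are developed in [5] and hierarchical low-rank approximations in [6]. Small examples show that a particular pattern, such as the diagonal one, can fail. We are not aware of an earlier superlinear lower bound that covers all patterns for a fixed number of sparse modes with a fixed margin.

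**Locality of controllers.** Optimal controllers for spatially invariant systems have decaying kernels under regularity assumptions [7]. Shin, Lin, Qu, Wierman, and Anitescu [8] prove exponential decay of the nominal LQR gain on graphs, and near-optimality of its truncation under subexponential growth; see [9] for recent work in this direction. Theorem 7 gives an obstruction in the robust setting, on general bounded-degree graphs.

**Lower bounds.** Ahmadi and Jungers [10] show that stable switched systems in a fixed dimension can require Lyapunov functions of unbounded degree or with unboundedly many pieces. In our examples, a well-conditioned quadratic function exists and the dimension grows. Ozawa [11] constructs quasi-local operators on expanders that cannot be approximated by operators of bounded radius, but these are not forced by sparse inequalities. Kavruk [12] characterizes the operator algebras in which certain strict matrix inequalities can be solved without leaving the algebra. Neither result counts nonzeros.

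**Techniques.** Our moves are a polynomial version of the Margulis expander [13]. We weight them as Gabber and Galil do [14], and the flow in Section VI is of the kind used by Block and Weinberger [15]. Averaging over Pauli matrices and the Cayley transform are standard, and graphs of Lyapunov inequalities are studied in [16]. The upper bound in Theorem 6 combines the decompositions of Conroy and Filtser [17] with IMS localization [18]. The new ingredient is an encoding of the expander in which every move is sparse, while the direction of drift is hidden from all sparse matrices.

## II. Problem Description

We write $\|\cdot\|$ for the spectral norm, $A\bullet B=\operatorname{tr}A^TB$, and $\operatorname{nnz}$ for the number of nonzeros. A solution of (1) is a *common Lyapunov matrix*. It has *margin* $\epsilon>0$ if

$$A_i^TP+PA_i\preceq-\epsilon\,\|P\|\,\max_l\|A_l\|\;I\qquad\text{for all } i. \tag{2}$$

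Testing (2) on an eigenvector of $P$ gives $\operatorname{cond}(P)\le2/\epsilon$. Thus, after normalizing the data, a fixed margin places the unrestricted problem in the well-conditioned regime $\kappa_S=O(1)$ of [1].

The *graph* of the family joins distinct indices $x,y$ when some $A_i$ has a nonzero in position $(x,y)$ or $(y,x)$. A matrix has *radius* at most $R$ if it vanishes on all pairs at graph distance greater than $R$. Some ordering gives a symbolic Cholesky factor with at most $\omega$ entries per column exactly when the graph has treewidth less than $\omega$.

The *block low-rank size* of a matrix is

$$\operatorname{blr}(Z)=\min\sum_{\mathcal I\times\mathcal J}\operatorname{rank}(Z_{\mathcal I,\mathcal J})\,(|\mathcal I|+|\mathcal J|),$$

where the minimum is over all partitions of the entries into product sets. This is the storage needed when each block is kept as a product of two factors, as in an $\mathcal H$-matrix. Neither $\operatorname{nnz}$ nor $\operatorname{blr}$ increases on passing to a submatrix.

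We call a square matrix *elementary* if each connected component of its bipartite row–column graph has at most four rows and at most four columns.

For comparison with what follows, we recall why one mode is easy. If $\|A\|=1$ and the margin is $\epsilon$, then $\|e^{At}\|^2\le(2/\epsilon)e^{-\epsilon t}$. With $t_0=\epsilon^{-1}\log(4/\epsilon)$, the matrix $P_0=\int_0^{t_0}e^{A^Tt}e^{At}\,dt$ satisfies $A^TP_0+P_0A\preceq-I/2$. Replace the exponentials by Taylor polynomials, of a degree depending only on $\epsilon$, so that $P_0$ changes by less than $1/4$ in norm. The result is a Lyapunov matrix of bounded radius. It has $O(n)$ nonzeros if the graph has bounded degree.

## III. Main Ideas

This section is an informal outline. The proofs do not depend on it.

### A. Farkas certificates for sparse matrices

Suppose that each mode applies some orthogonal matrices $U_\lambda$, averages the results, and then amplifies a subspace slightly. A matrix $X\succeq0$ that is supported on this subspace and satisfies $U_\lambda XU_\lambda^T=X$ for all $\lambda$ would certify infeasibility.

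We build a system with no such certificate. However, it has an $X$ for which every entry of $U_\lambda XU_\lambda^T-X$ is tiny. A bounded sparse matrix has almost zero inner product with this residual. So $X$ acts as a Farkas certificate against all sparse patterns at once.

### B. Feasibility from drift

In a suitable basis, the $U_\lambda$ permute a set of points that carry a height. At each amplified point, more moves go up than down. Weighting each move according to its direction gives a Lyapunov matrix with a constant margin. The false certificate $X$ is the uniform distribution on the lowest level.

### C. Hiding the lowest level

We present the system in the Walsh–Fourier basis, and define the height as the degree of a polynomial vector that depends bilinearly on the point. The leading coefficient involves few bits, so the amplified subspace has a sparse projection. The middle coefficients are bilinear forms of almost full rank. They decide membership in the lowest level, so the residual has very small Fourier coefficients. A symmetry of the bilinear map keeps the moves sparse.

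### D. Excluding ill-conditioned solutions

An approximate certificate says nothing about a very ill-conditioned $P$. We therefore add four modes whose products of logarithmic length average any matrix to a multiple of the identity. They bound the condition number of every solution by a small power of the dimension.

## IV. Proposed Construction

For a vector $v$ of polynomials in $\mathbb F_2[z]$, write $v[e]$ for the coefficient of $z^e$ and $\deg v$ for the largest degree of a component. For pairs, write $\langle v,\lambda\rangle=v_1\lambda_2+v_2\lambda_1$.

---

**Construction 1** Sparse moves with a hidden drift

**Input.** Integers $j\ge1$ and $T\ge2$. Put $m=2^{(2j+3)T}$ and $\sigma=2/(2j+3)$.

**Output.** Symmetric $m\times m$ matrices $\Pi$, $X$, and $U_\lambda$ for $\lambda\in\mathbb F_2^2$.

1) (Points) Let $\Omega$ be the set of $m$ triples $(a,b,c)\in\mathbb F_2[z]^{j+1}\times\mathbb F_2[z]^j\times\mathbb F_2[z]^2$ of degree less than $T$. Define
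$$Q(a,b)=\Big(\sum_{i=1}^ja_ib_i,\ \sum_{i=1}^ja_{i+1}b_i\Big),\qquad V=Q(a,b)+z^Tc.$$
The *height* of a point is $\max\{\deg V,T-1\}$. Put $\Omega_0=\{\deg V<2T-1\}$ and $\Omega_1=\{\deg V<T\}$.

2) (Moves) Identify $b$ with the form $\sum_ib_ix^{j-i}y^{i-1}$. Identify $a$ with the $\mathbb F_2[z]$-linear functional on forms of degree $j$ that sends $x^{j+1-i}y^{i-1}$ to $a_i$. Let $g_\lambda$ be the $2\times2$ matrix given by $g_\lambda v=v+z\langle v,\lambda\rangle\lambda$, and let $\varphi_\lambda$ be the substitution $(x,y)^T\mapsto g_\lambda(x,y)^T$. The move $u_\lambda$ sends $(a,b,c)$ to the point $(a',b',c')$ determined by
$$a'\equiv a\circ\varphi_\lambda,\quad b'\equiv\varphi_\lambda(b)\pmod{z^T},\qquad V'\equiv g_\lambda V+z^T\lambda\pmod{z^{2T}}. \tag{3}$$

3) (Change of basis) View $\Omega$ as a vector space over $\mathbb F_2$. The *hidden basis* consists of the columns of the Walsh matrix $m^{-1/2}[(-1)^{\xi\cdot\xi'}]_{\xi,\xi'\in\Omega}$. In this basis, $U_\lambda$ is the permutation matrix of $u_\lambda$, $\Pi$ is the diagonal indicator of $\Omega_0$, and $X$ is the diagonal indicator of $\Omega_1$ divided by $|\Omega_1|$.

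---

Entries and sparsity always refer to the standard basis. Note that $X\succeq0$, $\operatorname{tr}X=1$, and $\Pi X=X$.

### A. Properties of the moves

**Proposition 1.** *The moves are well-defined involutions with the following properties.*

*(a) At each point of $\Omega_0$, either at least two moves raise the height and at most one lowers it, or at least one raises it and none lowers it.*

*(b) The matrix $\Pi$ is elementary, and each $U_\lambda$ is a product of at most $4j^2$ elementary orthogonal matrices.*

*(c) The matrix $Y_\lambda=U_\lambda XU_\lambda-X$ has norm at most $m^{-1+\sigma}$. Its entries have magnitude at most $2^{j+1}m^{-3/2+\sigma}$.*

*Proof:* See Appendix A. ∎

Define the block matrices

$$U=\operatorname{diag}(U_\lambda),\qquad Y=\operatorname{diag}(Y_\lambda),\qquad E=\tfrac12\begin{bmatrix}I&I&I&I\end{bmatrix}^T\in\mathbb R^{4m\times m},$$

so that $U^2=I$ and $E^TE=I$. By part (c), a compressed matrix is nearly orthogonal to $Y$.

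**Lemma 2.** *Every $Z\in\mathbb R^{4m\times4m}$ satisfies*

$$|Z\bullet Y|^2\le4^{j+2}m^{2\sigma}\|Z\|^2\min\Big\{\frac{\operatorname{nnz}(Z)}{m^2},\ \frac{\operatorname{blr}(Z)}{m^{3/2}}\Big\}.$$

*Proof:* We have $\|Z\|_F^2\le4m\|Z\|^2$. The first bound follows by Cauchy–Schwarz on the support of $Z$. For the second, let $Z'$ and $Y'$ be the submatrices on a block $\mathcal I\times\mathcal J$. Then $|Z'\bullet Y'|\le\|Z'\|_F\sqrt{\operatorname{rank}Z'}\,\|Y'\|$, and

$$\|Y'\|^2\le\|Y\|\,\|Y'\|_F\le2^{j+1}m^{-5/2+2\sigma}\sqrt{|\mathcal I||\mathcal J|}.$$

Use $\sqrt{|\mathcal I||\mathcal J|}\le|\mathcal I|+|\mathcal J|$ and apply Cauchy–Schwarz to the sum over blocks. ∎

### B. A discrete-time system

Fix $0<\theta\le1/8$ and put $\gamma=1+\theta/16$. Let $\Sigma$ and $\Sigma'$ range over the 16 block sign matrices $\operatorname{diag}(\pm I_m,\pm I_m,\pm I_m,\pm I_m)$.

Index the standard basis of $\mathbb R^{4m}$ by bit strings of length $\log_2(4m)$. Consider four operations: the identity, a flip of the first bit, a change of sign when the first bit is one, and the product of the last two. Let $W_1,\dots,W_4$ be these operations, each followed by a cyclic shift of the bits. Our family of modes is

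$$\mathcal M=\{\Sigma M_0\Sigma'\}\cup\{e^{-2\theta}W_1,\dots,e^{-2\theta}W_4\},\qquad M_0=\gamma E\Pi E^TU. \tag{4}$$

It has at most 260 members. Since $E\Pi E^T=(EE^T)(I_4\otimes\Pi)$, each member is a product of at most $4j^2+4$ elementary matrices of norm at most 2.

**Proposition 3.** *(a) There is a matrix $\frac12I\preceq P_*\preceq2I$ with $M^TP_*M\preceq P_*-\frac{\theta}{32}I$ for all $M\in\mathcal M$.*

*(b) Let $Z\succ0$. If $M^TZM\preceq Z$ for all $M\in\mathcal M$, or if $MZM^T\preceq Z$ for all $M\in\mathcal M$, then*

$$|Z\bullet Y|\ge\tfrac\theta2(4m)^{-12\theta}\|Z\|.$$

*Proof:* (a) Let $s(\lambda,\xi)\in\{-1,0,1\}$ be the sign of the change in height from $\xi$ to $u_\lambda\xi$. Let $P_*$ be block diagonal, with block $\lambda$ equal to $\operatorname{diag}(e^{-\theta s(\lambda,\xi)})$ in the hidden basis. It commutes with every $\Sigma$. Since $s(\lambda,u_\lambda\xi)=-s(\lambda,\xi)$, we have $UP_*^{-1}U=P_*$. Hence

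$$\|P_*^{1/2}\Sigma M_0\Sigma'P_*^{-1/2}\|\le\gamma\|P_*^{1/2}E\Pi\|\,\|\Pi E^TUP_*^{-1/2}\|=\gamma\|\Pi E^TP_*E\Pi\|.$$

The last matrix is diagonal in the hidden basis. Proposition 1(a) gives $\sum_\lambda s(\lambda,\xi)\ge1$ on $\Omega_0$, so its nonzero entries satisfy

$$\tfrac14\sum_\lambda e^{-\theta s(\lambda,\xi)}\le1-\tfrac\theta4+\theta^2\le1-\tfrac\theta8.$$

Thus $\|P_*^{1/2}MP_*^{-1/2}\|\le1-\theta/16$ for these modes. For the other four modes this norm is at most $e^{-2\theta}e^{\theta}\le1-\theta/16$. The claim follows from $e^{-\theta}I\preceq P_*\preceq e^\theta I$.

(b) Normalize $\operatorname{tr}Z=4m$ and put $\kappa=e^{4\theta\log_2(4m)}\le(4m)^{6\theta}$. Let $W$ be a product of $\log_2(4m)$ of the $W_i$. The shifts complete one revolution, so each bit receives exactly one of the four operations. Up to sign, the possible $W$ are therefore all products of a translation of the cube and a diagonal character. This family is closed under transposition up to sign. Averaging $W^TZW$ over the characters removes the off-diagonal entries, and averaging over the translations then gives $I$.

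Either hypothesis gives $W^TZW\preceq\kappa Z$ for all such $W$, and hence also $Z\preceq\kappa WZW^T$. Averaging yields

$$\kappa^{-1}I\preceq Z\preceq\kappa I. \tag{5}$$

Let $\bar Z=\operatorname{diag}(Z_\lambda)$ be the block-diagonal part of $Z$, which is the average of $\Sigma Z\Sigma$. Put

$$p=\sum_\lambda Z_\lambda\bullet X,\qquad p'=\sum_\lambda Z_\lambda\bullet U_\lambda XU_\lambda.$$

Then $p'-p=Z\bullet Y$, and $p,p'\ge4/\kappa$ by (5).

Under the first hypothesis, $M_0^T(\Sigma Z\Sigma)M_0\preceq\Sigma'Z\Sigma'$. Averaging over both sign matrices gives $M_0^T\bar ZM_0\preceq\bar Z$. Taking the inner product with $UEXE^TU$ gives $\gamma^2p\le p'$. Under the second hypothesis, the same averaging gives $M_0\bar ZM_0^T\preceq\bar Z$, and the inner product with $EXE^T$ gives $\gamma^2p'\le p$. In both cases,

$$|Z\bullet Y|\ge\frac{4(\gamma^2-1)}{\kappa}\ge\frac{\theta}{2\kappa}\ge\frac{\theta}{2\kappa^2}\|Z\|.\qquad∎$$

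### C. Reduction to two continuous-time modes

The last step routes the state through the factors of the modes along delay lines of length about $L$. The density bound needs only $L=2$. Long delay lines give the sharp dependence on the margin in Theorem 6.

**Proposition 4.** *Let each of $M_1,\dots,M_k\in\mathbb R^{n_0\times n_0}$ be a product of at most $q$ elementary matrices of norm at most 2. Suppose that $0\preceq P_*\preceq2I$ and $M_i^TP_*M_i\preceq P_*-\mu I$ for all $i$, where $\mu>0$. There is a constant $C=C(k,q,\mu)$ such that, for each integer $L\ge2$, some matrices $A_1,A_2$ of order $n\le CLn_0$ have the following properties.*

*(a) Each has at most five nonzeros per row and column, and they have a common Lyapunov matrix with margin $1/(CL)$.*

*(b) There is a set of $n_0$ base indices such that, for every common Lyapunov matrix $P$, the principal submatrices $Z$ of $P$ and $Z'$ of $P^{-1}$ on this set satisfy $M_i^TZM_i\preceq Z$ and $M_iZ'M_i^T\preceq Z'$ for all $i$.*

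*(c) Their graph has treewidth less than $Cn_0$. At most $2\cdot8^{2R/L}$ base indices lie within distance $R$ of any base index.*

*Proof:* See Appendix B. ∎

## V. Complexity

We can now prove the main result.

**Theorem 5.** *For every $\delta>0$ there is an $\epsilon>0$ such that, for infinitely many $n$, there are $A_1,A_2\in\mathbb R^{n\times n}$ with at most five nonzeros per row and column and with a common Lyapunov matrix of margin $\epsilon$, for which every common Lyapunov matrix $P$ satisfies*

$$\operatorname{nnz}(P),\ \operatorname{nnz}(P^{-1})\ge n^{2-\delta},\qquad\operatorname{blr}(P),\ \operatorname{blr}(P^{-1})\ge n^{3/2-\delta}.$$

*Proof:* Choose $j$ and $\theta$ with $2\sigma+24\theta<\delta$. By Proposition 3(a), we may apply Proposition 4 to $\mathcal M$ with $L=2$. The constant $C$ does not depend on $T$. Hence the margin does not depend on $T$ either, and $n=\Theta(m)$.

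Let $Z$ be the base submatrix of $P$ or of $P^{-1}$. By Proposition 4(b), it satisfies a hypothesis of Proposition 3(b). Comparing that bound with Lemma 2 gives

$$\operatorname{nnz}(Z)\ge c_0\,m^{2-2\sigma-24\theta},\qquad\operatorname{blr}(Z)\ge c_0\,m^{3/2-2\sigma-24\theta}, \tag{6}$$

where $c_0>0$ depends only on $j$ and $\theta$. The claim follows for all large $T$. ∎

For these pairs, every restriction of (1) to fewer than $n^{2-\delta}$ entries is infeasible, although the unrestricted problem has a well-conditioned solution. Any algorithm that lists the nonzeros of a solution takes almost quadratic time on an input with $O(n)$ nonzeros. By Section II, the number of modes cannot be reduced to one.

A guarantee of sparse solutions therefore needs more than sparse data and a margin. The next theorem shows that a sparse Cholesky factor of the network is enough to bound the radius, and it gives the correct order.

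**Theorem 6.** *There are absolute positive constants $C_1,c_1,\omega_0,\epsilon_0$ such that the following statements hold.*

*(a) Suppose that $A_1,\dots,A_k$ have a common Lyapunov matrix with margin $\epsilon$, and that their graph has no complete minor on $h\ge3$ vertices. Then they have one with margin $\epsilon/2$ and radius at most $C_1\epsilon^{-1}\log h$. If the treewidth is less than $\omega$, with $\omega\ge2$, one may take $h=\omega+1$.*

*(b) For all $\omega\ge\omega_0$ and $0<\epsilon\le\epsilon_0$, there is a pair with at most five nonzeros per row and column, treewidth less than $\omega$, and a common Lyapunov matrix of margin $\epsilon$, all of whose common Lyapunov matrices have radius at least $c_1\epsilon^{-1}\log\omega$.*

*Proof:* See Appendix C. ∎

Suppose that the degree, $\omega$, and $\epsilon$ are fixed, and let $R$ be the radius in part (a). The pattern of radius $R+1$ has $O(n)$ entries. It also has bounded treewidth, as one sees by enlarging each bag of a tree decomposition to its $(R+1)$-neighborhood. So the restriction of (1) to radius $R$ is feasible and meets the sparsity hypothesis of [1]. The constants obtained in this way can be exponential in $R$.

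## VI. A Control Example

The same construction gives a lower bound for controllers. Consider static plants

$$y=C_iw,\qquad e=Dw+B_iu,$$

with disturbance $w$, error $e$, measurement $y\in\mathbb R^n$, and control $u\in\mathbb R^n$. The controller $u=Ky$ does not know the index $i$. Its worst-case gain is

$$J(K)=\max_i\|D+B_iKC_i\|.$$

**Theorem 7.** *For every $\delta>0$ there is a $d$ such that, for infinitely many $n$, there are 32 plants with the following properties. Their matrices have norm at most 1 and at most $d$ nonzeros per row and column, and $J(0)=1$.*

*(a) For each single plant, one of the controllers $\pm I$ gives $e=0$.*

*(b) Some $K$ with $\|K\|\le4$ has $J(K)=0$.*

*(c) Every $K$ with $\operatorname{nnz}(K)\le n^{2-\delta}$ has $J(K)\ge1-\|K\|\,n^{-\delta/4}$.*

*Proof:* Choose $j$ with $\sigma<\delta/4$ and put $n=4m$. For $i=(\Sigma,t)$ with $t\in\{0,1\}$, set

$$D=\Pi,\qquad C_i=\Sigma U^tE\Pi,\qquad B_i=-(-1)^tC_i^T.$$

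Sparsity follows from Proposition 1(b). Since $C_i^TC_i=\Pi$, the controller $(-1)^tI$ proves (a).

For (b), we route a flow along the moves. Visit the points of $\Omega_0$ in order of increasing height. Each point adds 4 to the flow that it receives from below, and divides the total equally among its upward moves. By Proposition 1(a) and induction, no move carries more than 4. Let $f(\lambda,\xi)$ be the signed flow from $\xi$ along move $\lambda$. Then

$$|f|\le4,\qquad f(\lambda,u_\lambda\xi)=-f(\lambda,\xi),\qquad\sum_\lambda f(\lambda,\xi)=4\quad(\xi\in\Omega_0).$$

Let $K$ be block diagonal, with block $\lambda$ equal to $\operatorname{diag}f(\lambda,\cdot)$ in the hidden basis. It commutes with $\Sigma$, and it satisfies $UKU=-K$ and $\Pi E^TKE\Pi=\Pi$. Hence $J(K)=0$.

For (c), the average of $X\bullet(D+B_iKC_i)$ over the 32 plants equals $1+(K\bullet Y)/8$. This average is at most $J(K)$, because $X\succeq0$ has trace one. Lemma 2 bounds $|K\bullet Y|$ by $O(n^{\sigma-\delta/2})\|K\|$, which proves the claim for large $T$. ∎

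Part (c) extends to stable linear time-invariant controllers and $H_\infty$ norms, by evaluation at zero frequency. It then counts nonzero entries of the transfer matrix. It does not exclude a dense transfer matrix that is realized by relaying signals over many sparse stages.

## VII. Conclusions

Sparse data and a constant margin do not imply a sparse common Lyapunov matrix. Two modes with five nonzeros per row and column can force $n^{2-\delta}$ nonzeros, and a similar obstruction applies to robust linear controllers of bounded gain. On networks of treewidth less than $\omega$, a radius of order $\epsilon^{-1}\log\omega$ is sufficient, and it is necessary in the worst case for large $\omega$ and small $\epsilon$.

Our margin tends to zero with $\delta$, and the constants are far from practical. We do not know whether a single margin can force $n^{2-o(1)}$ nonzeros when the number of modes and the row sparsity are fixed.

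## References

[1] R. Y. Zhang and J. Lavaei, "Efficient algorithm for large-and-sparse LMI feasibility problems," in *Proc. IEEE Conf. Decision and Control*, 2018.

[2] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[3] R. P. Mason and A. Papachristodoulou, "Chordal sparsity, decomposing SDPs and the Lyapunov equation," in *Proc. American Control Conf.*, 2014.

[4] A. Sootla and J. Anderson, "On existence of solutions to structured Lyapunov inequalities," arXiv:1603.07686, 2016.

[5] A. Haber and M. Verhaegen, "Sparse solution of the Lyapunov equation for large-scale interconnected systems," *Automatica*, vol. 73, 2016.

[6] L. Grasedyck, W. Hackbusch, and B. N. Khoromskij, "Solution of large scale algebraic matrix Riccati equations by use of hierarchical matrices," *Computing*, vol. 70, 2003.

[7] B. Bamieh, F. Paganini, and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Autom. Control*, vol. 47, no. 7, 2002.

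[8] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, vol. 61, no. 3, pp. 1113–1135, 2023.

[9] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[10] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," arXiv:1504.03761, 2015.

[11] N. Ozawa, "Embeddings of matrix algebras into uniform Roe algebras and quasi-local algebras," arXiv:2310.03677, 2023.

[12] A. S. Kavruk, "The weak expectation property and Riesz interpolation," arXiv preprint, 2012.

[13] G. A. Margulis, "Explicit constructions of concentrators," *Probl. Peredachi Inf.*, vol. 9, no. 4, 1973.

[14] O. Gabber and Z. Galil, "Explicit constructions of linear-sized superconcentrators," *J. Comput. Syst. Sci.*, vol. 22, no. 3, 1981.

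[15] J. Block and S. Weinberger, "Aperiodic tilings, positive scalar curvature, and amenability of spaces," *J. Amer. Math. Soc.*, vol. 5, no. 4, 1992.

[16] A. A. Ahmadi, R. M. Jungers, P. A. Parrilo, and M. Roozbehani, "Joint spectral radius and path-complete graph Lyapunov functions," *SIAM J. Control Optim.*, vol. 52, no. 1, 2014.

[17] J. Conroy and A. Filtser, "How to protect yourself from threatening skeletons: Optimal padded decompositions for minor-free graphs," arXiv:2504.00278, 2025.

[18] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[19] R. P. Boas, *Entire Functions*. Academic Press, 1954.

## Appendix

### A. Proof of Proposition 1

Fix $\lambda$, and write $g=g_\lambda$, $\varphi=\varphi_\lambda$, $\tilde a=a\circ\varphi$, and $\tilde b=\varphi(b)$. In characteristic two we have $g\lambda=\lambda$ and $g^2=I$, so $\varphi$ is an involution. Under our identifications, $Q(a,b)=(a(xb),a(yb))$. Therefore

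$$Q(\tilde a,\tilde b)=\big(a(\varphi(x)b),\,a(\varphi(y)b)\big)=g\,Q(a,b). \tag{7}$$

The maps $a\mapsto\tilde a$ and $b\mapsto\tilde b$ are $\mathbb F_2[z]$-linear involutions whose entries have degree at most $j$. Write

$$\tilde a=a'+z^Ta'',\qquad\tilde b=b'+z^Tb'',$$

where $a',b'$ have degree less than $T$ and $a'',b''$ have degree less than $j$. By bilinearity,

$$Q(\tilde a,\tilde b)=Q(a',b')+z^T\big(Q(a'',\tilde b)+Q(a',b'')\big).$$

Together with (7), this shows that (3) has the unique solution

$$c'\equiv gc+\lambda+Q(a'',\tilde b)+Q(a',b'')\pmod{z^T}. \tag{8}$$

A point is determined by $(a,b,V)$, and (3) acts on each of these by an involution. Hence $u_\lambda$ is an involution. The move $u_0$ is the identity.

*Proof of (a):* On $\Omega_0$ no reduction modulo $z^{2T}$ occurs, so

$$V'=V+\big(z\langle V,\lambda\rangle+z^T\big)\lambda.$$

Suppose first that $e=\deg V\ge T$. Exactly two values of $\lambda$ have $\langle V[e],\lambda\rangle=1$, and these raise the degree to $e+1$. Of the other two moves, one is the identity.

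Suppose next that $\deg V<T$. The height is minimal, so no move lowers it. Some $\lambda\ne0$ satisfies $\langle V[T-1],\lambda\rangle=0$. This move gives $V'[T]=\lambda$ and raises the height. ∎

*Proof of (b):* The Walsh transform turns a linear bijection of $\Omega$ into a permutation matrix, and an affine bijection into a signed permutation matrix. For a linear form $\ell$, it turns the diagonal matrix $D_\ell=\operatorname{diag}((-1)^{\ell(\xi)})$ into a translation.

Since $\deg Q(a,b)\le2T-2$, the set $\Omega_0$ is defined by the two linear equations $c[T-1]=0$. Its indicator thus has the form $(I+D_{\ell_1})(I+D_{\ell_2})/4$. In the standard basis, this matrix is block diagonal on the orbits of two commuting translations. These orbits have size at most four, so $\Pi$ is elementary.

To perform $u_\lambda$, first apply the affine bijection

$$(a,b,c)\mapsto(a',\ b',\ gc+\lambda\bmod z^T).$$

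The vectors $a''$, $b''$, and $\tilde b$ are $\mathbb F_2$-linear functions of $(a',b')$. Expand the last two terms of (8) over the bits of $a''$ and $b''$. What remains is then a product of at most $j(j+1)+j^2$ maps of the form

$$(a',b',c)\mapsto\big(a',\,b',\,c+\ell(a',b')\Lambda(a',b')\big),$$

where $\ell$ is a linear form and $\Lambda$ is a linear map.

Let $S$ be the permutation matrix of the linear involution that adds $\Lambda(a',b')$ to $c$. The displayed map has matrix $\frac12(I+D_\ell)+\frac12S(I-D_\ell)$. The matrices $S$ and $D_\ell$ commute, and in the standard basis both are permutations of order at most two. Their joint orbits have size at most four, so this factor is elementary. The total number of factors is at most $1+j(j+1)+j^2\le4j^2$. ∎

*Proof of (c):* Each pair $(a,b)$ extends to exactly one point of $\Omega_1$, namely the one with

$$c[i]=Q(a,b)[T+i],\qquad0\le i<T. \tag{9}$$

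So $|\Omega_1|=m/2^{2T}=m^{1-\sigma}$. In the hidden basis, $Y_\lambda$ is diagonal with entries in $\{0,\pm1/|\Omega_1|\}$, which proves the norm bound.

Next we describe $u_\lambda\Omega_1$. Write $V=V_{\rm lo}+z^TV_{\rm hi}$, with both parts of degree less than $T$. The high part of $V'$ is

$$gV_{\rm hi}+\big(\langle V[T-1],\lambda\rangle+1\big)\lambda\pmod{z^T}.$$

Since $g$ is invertible and fixes $\lambda$, this vanishes exactly when $V_{\rm hi}=(\langle V[T-1],\lambda\rangle+1)\lambda$. As $u_\lambda$ is an involution, $u_\lambda\Omega_1$ is described by (9) with

$$\big(\langle Q(a,b)[T-1],\lambda\rangle+1\big)\lambda \tag{10}$$

added to $c[0]$.

Each entry of $Y_\lambda$ in the standard basis is $1/m$ times the difference between the averages of one character over $u_\lambda\Omega_1$ and over $\Omega_1$. Let $\zeta\in\mathbb F_2^2$ be the part of this character that pairs with $c[0]$. If $\zeta\cdot\lambda=0$, the two averages are equal.

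Suppose that $\zeta\cdot\lambda=1$. By (9) and (10), each average has the form $\mathbb E_{a,b}(-1)^{\beta(a,b)+\ell(a,b)}$, where $\ell$ is affine and

$$\beta(a,b)=\sum_{e\ge e_0}\zeta_e\cdot Q(a,b)[e],\qquad\zeta_{e_0}\ne0.$$

For $\Omega_1$ we have $e_0=T$ and $\zeta_{e_0}=\zeta$. For $u_\lambda\Omega_1$ we have $e_0=T-1$ and $\zeta_{e_0}=(\lambda_2,\lambda_1)$.

We claim that $\beta(\cdot,b)\ne0$ whenever $t=\deg b\ge1$. Take $a=z^{e_0-t}a^0$ with $a^0\in\mathbb F_2^{j+1}$, which is allowed because $0\le e_0-t<T$. Then $Q(a,b)$ has degree at most $e_0$. Writing $\zeta_{e_0}=(\zeta',\zeta'')$, we obtain

$$\beta(a,b)=a^0\big((\zeta'x+\zeta''y)\,b[t]\big).$$

The argument of $a^0$ is a product of two nonzero forms, so some $a^0$ makes this value nonzero. This proves the claim.

Hence the kernel of $b\mapsto\beta(\cdot,b)$ has at most $2^j$ elements. The average over $a$ vanishes unless $b$ lies in one particular coset of this kernel. There are $2^{jT}$ choices of $b$, so each of the two averages has magnitude at most $2^{j-jT}$. Finally, $2^{-jT}=m^{-j/(2j+3)}\le m^{-1/2+\sigma}$. ∎

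### B. Proof of Proposition 4

All constants in this proof depend only on $k$, $q$, and $\mu$. Pad each product with identities so that it has exactly $q$ factors.

*A graph of inequalities.* Take nodes $v_1,\dots,v_k$ and $w_1,\dots,w_k$. Add arcs $v_i\to v_{i+1}$ and $w_{i+1}\to w_i$ for $i<k$, and an arc $w_1\to v_1$, all labelled $I$. Join $v_i$ to $w_i$ by a path of $q$ arcs, labelled by the factors of $M_i$ in the order in which they act. Every node has at most two incoming arcs, at most two outgoing arcs, and at most three arcs in total. For each $i$, there is a cycle through $v_1$ whose labels multiply to $M_i$.

Assign $P_v^0=P_*$ to the nodes $v_i$ and $w_i$. At interior nodes of the paths, define $P_v^0=F^TP_w^0F$ by backward recursion, where $v\to w$ is the outgoing arc and $F$ is its label. Every arc now satisfies $F^TP_w^0F\preceq P_v^0$, and the first arc of each path has slack $\mu I$.

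Deleting these first arcs leaves an acyclic graph. Let $d(v)$ be the length of the longest path from $v$ in that graph, and put

$$P_v=P_v^0+\tau5^{d(v)}I.$$

Since $\|F\|^2\le4$, each remaining arc has slack $\tau I$. So does each deleted arc, if the constant $\tau>0$ is small enough. The $P_v$ are bounded above by a constant and below by $\tau I$. Hence there is a constant $\rho_0\in[1/2,1)$ such that

$$F^TP_wF\preceq\rho_0^2P_v\qquad\text{for every arc } v\to w. \tag{11}$$

*Two colors.* At each node, give the outgoing arc ends distinct colors from $\{1,2\}$, and do the same for the incoming ends. Replace each arc by a path of length $l\in\{2L+1,2L+2\}$ with alternating colors. Choose the parity so that the colors at both ends are the prescribed ones.

Put $\rho=\rho_0^{1/(2L+2)}$. If the old arc $v\to w$ had label $F$, label arc number $L+1$ of the new path by $\rho^{1-l}F$, and call it the *middle arc*. Label all other arcs by $\rho I$. The labels still multiply to $F$, and each has norm at most 4. Assign $P_v$ to the new nodes before the middle arc and $P_w$ to those after it. Since $\rho_0\le\rho^l$, every new arc satisfies (11) with $\rho$ in place of $\rho_0$.

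Let $N_i$ be the block matrix whose $(w,v)$ block is the label of the arc $v\to w$ if this arc has color $i$, and is zero otherwise. Its order is $O(Ln_0)$, and each block row and block column has at most one nonzero block. Consecutive arcs share a color only where they meet at an original node. Therefore $N_i^3=0$. Define

$$A_i=(N_i-I)(N_i+I)^{-1}=-I+2N_i-2N_i^2.$$

For every symmetric $P$,

$$(I+N_i)^T(A_i^TP+PA_i)(I+N_i)=2(N_i^TPN_i-P). \tag{12}$$

*Proof of (a):* The nonzero blocks of $N_i^2$ equal $\rho^2I$. None lies in a block row or column in which $N_i$ has a middle arc. So a row or column of $A_i$ has at most $1+4$ nonzeros if it meets a middle arc of color $i$, and at most three otherwise.

The matrix $P=\operatorname{diag}(P_v)$ satisfies $N_i^TPN_i\preceq\rho^2P$. Since $\|I+N_i\|\le5$, equation (12) gives

$$A_i^TP+PA_i\preceq-\tfrac{2}{25}\tau(1-\rho^2)I.$$

The norms of $P$ and $A_i$ are bounded by constants, and $1-\rho^2$ is at least a constant times $1/L$. ∎

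*Proof of (b):* The base indices are those of the node $v_1$. By (12), every common Lyapunov matrix satisfies $N_i^TPN_i\prec P$, or equivalently $N_iP^{-1}N_i^T\prec P^{-1}$. For an arc $v\to w$ with label $F$, the diagonal blocks of these inequalities give

$$F^TP_{ww}F\preceq P_{vv},\qquad F(P^{-1})_{vv}F^T\preceq(P^{-1})_{ww}.$$

Compose them along the cycle whose labels multiply to $M_i$. ∎

*Proof of (c):* In the graph of $A_1,A_2$, form *junctions* of two kinds. A junction of the first kind is an index of an original node together with its neighbors. A junction of the second kind is a connected component of the bipartite graph of a middle arc, possibly a single vertex. Since $L\ge2$, the junctions are disjoint. Every edge that comes from $N_i^2$ lies inside a junction of the first kind.

The junctions contain $O(n_0)$ vertices in total, and deleting them leaves disjoint paths. This bounds the treewidth.

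The junctions are linked only by paths of length at least $L-1\ge L/2$. Each junction meets at most eight such paths, because the labels are elementary, and each contains at most one base index. So at most $\sum_{0\le i\le2R/L}8^i\le2\cdot8^{2R/L}$ base indices lie within distance $R$ of a given one. ∎

### C. Proof of Theorem 6

We use two known results.

The first is [17, Theorem 2]. Let a graph have no complete minor on $h$ vertices, and let $\Delta>0$. There is a random partition of its vertices into clusters of diameter at most $\Delta$ in the graph metric, with the following property. For $0\le t\le t_0$, each ball of radius $t\Delta$ lies in one cluster with probability at least $e^{-\beta t}$. Here $t_0>0$ is an absolute constant and $\beta=O(\log h)$. In particular, for any $r\ge1$, clusters of diameter $O(r\log h)$ can be made to contain each ball of radius $r$ with probability at least $1/2$.

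The second is Bernstein's inequality [19, Chapter 11]. A finite sum $f(t)=\sum_\nu f_\nu e^{\mathrm i\nu t}$ with real frequencies $|\nu|\le\eta$ satisfies $|f'(0)|\le\eta\sup_{t\in\mathbb R}|f(t)|$.

**Lemma 8.** *Let $\Psi=\operatorname{diag}(\psi)$ be real, with $|\psi(x)-\psi(y)|\le\eta$ whenever $A_{xy}\ne0$. Then $\|\Psi A-A\Psi\|\le\eta\|A\|$.*

*Proof:* Apply Bernstein's inequality to $f(t)=v^Te^{\mathrm it\Psi}Ae^{-\mathrm it\Psi}w$ for unit vectors $v$ and $w$. ∎

*Proof of Theorem 6(a):* Normalize $\|P\|=\max_i\|A_i\|=1$. Put $r=\lceil16/\epsilon\rceil$, which is $O(1/\epsilon)$ because $\epsilon\le2$. Let $\pi$ be the random partition above for this $r$.

Let $\phi(x)$ be the largest $t\in\{0,\dots,r\}$ such that the ball of radius $t$ about $x$ lies in the cluster of $x$. This function changes by at most one along each edge. So does $\nu(x)=(\mathbb E\phi(x)^2)^{1/2}$, and $\nu(x)\ge r/\sqrt2$. Put $\psi=\phi/\nu$ and $\Psi=\operatorname{diag}(\psi)$. Then $\mathbb E\Psi^2=I$, and along each edge

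$$|\psi(x)-\psi(y)|\le\frac1{\nu(x)}+\frac r{\nu(x)\nu(y)}\le\frac4r.$$

Write $Z_\pi$ for the matrix obtained from $Z$ by deleting all entries between different clusters, and define

$$P'=\mathbb E[\Psi P_\pi\Psi].$$

This matrix satisfies $\lambda_{\min}(P)I\preceq P'\preceq I$ and has radius $O(r\log h)$.

Let $A$ be one of the modes. If $\psi(y)\ne0$, then every neighbor of $y$ lies in the cluster of $y$. Hence $P_\pi A\Psi=(PA)_\pi\Psi$, and

$$A^TP'+P'A=\mathbb E\big[\Psi(A^TP+PA)_\pi\Psi\big]+\Gamma+\Gamma^T,\qquad\Gamma=\mathbb E\big[\Psi P_\pi(\Psi A-A\Psi)\big].$$

The first term is at most $-\epsilon\,\mathbb E\Psi^2=-\epsilon I$. For a unit vector $v$, Lemma 8 gives

$$|v^T\Gamma v|\le\frac4r\,\mathbb E\|\Psi v\|\le\frac4r.$$

Therefore $A^TP'+P'A\preceq(-\epsilon+8/r)I\preceq-(\epsilon/2)I$. ∎

*Proof of Theorem 6(b):* Fix $j$ and $\theta$ with $2\sigma+24\theta\le1/4$. The constant $C$ in Proposition 4 is now absolute. Choose the largest $T$ for which $n_0=4m$ satisfies $Cn_0\le\omega$. Consecutive values of $m$ have a constant ratio, so $n_0=\Theta(\omega)$.

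Apply Proposition 4 to $\mathcal M$ with $L=\lfloor1/(C\epsilon)\rfloor$, which is at least 2 if $\epsilon_0$ is small. The resulting pair has treewidth less than $\omega$ and a common Lyapunov matrix with margin $\epsilon$.

Let $P$ be any common Lyapunov matrix, of radius $R$, and let $Z$ be its base submatrix. The derivation of (6) holds for every $L$, so $\operatorname{nnz}(Z)\ge n_0^{3/2}$ once $\omega_0$ is large. Proposition 4(c) gives $\operatorname{nnz}(Z)\le2n_0\,8^{2R/L}$. Hence

$$R\ge\frac L2\log_8\frac{\sqrt{n_0}}2\ge c_1\epsilon^{-1}\log\omega.\qquad∎$$
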